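\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Semidefinite Relaxation for Two Mixed Binary Quadratically Constrained Quadratic Programs: Adaptive Rounding and Optimal Approximation Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case accuracy of semidefinite programming (SDP) relaxation for two mixed binary quadratically constrained quadratic programs of Xu and Hong. In the first, two vectors must together satisfy $M$ quadratic constraints. We show that the worst ratio between the optimal value and the SDP value lies between $M/24$ and $4M/\pi+2$ in the real case, and between $\sqrt M/12$ and $\sqrt{6M}+2$ in the complex case. In the second, constraint $i$ must be satisfied by $P_i$ out of $Q$ vectors. We give an adaptive rounding procedure whose ratio is optimal up to polylogarithmic factors for all $M$, $Q$ and $P_i$. When all $P_i$ equal $P$, it is optimal up to an absolute constant unless $Q-P$ is small compared with both $Q$ and $\log\log M$. For fixed $P<Q$ the ratio has order $M^{2/(Q-P+1)}$ in the real case and $M^{1/(Q-P+1)}$ in the complex case, and it is NP-hard to achieve a smaller exponent by any method.

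\medskip\noindent\textit{Key words:} nonconvex quadratically constrained quadratic programming; semidefinite relaxation; approximation bound; hardness of approximation
\end{abstract}

\section{Introduction}
We study two mixed binary quadratically constrained quadratic programs introduced by Xu and Hong \cite{XH}. Our aim is to find how large the gap of their SDP relaxations can be, to round within that gap efficiently, and to decide whether another algorithm could do substantially better. Throughout, $\F$ is $\R$ or $\C$, and $h_1,\dots,h_M\in\F^N$ are nonzero vectors, with $M\ge2$.

\paragraph{The first model.} The first problem is
\begin{equation}\tag{P1}
\begin{aligned}
v^{\rm P1}=\min\quad&\|w_1\|^2+\|w_2\|^2\\
\text{s.t.}\quad&|h_i^Hw_1|^2\ge\beta_i,\quad |h_i^Hw_2|^2\ge1-\beta_i,\quad \beta_i\in\{0,1\},\quad i=1,\dots,M.
\end{aligned}
\end{equation}
In multicast transmission, $h_i$ is the normalized channel of user $i$, the vector $w_q\in\F^N$ is the beam used in time slot $q$, and the objective is the total power. We say that slot $q$ \emph{serves} user $i$ if $|h_i^Hw_q|\ge1$, and \emph{misses} that user otherwise. Xu and Hong proved that $v^{\rm P1}$ exceeds its SDP bound by a factor of at most $54M^2/\pi$ for $\F=\R$ and $24M/\sqrt\pi$ for $\F=\C$.

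\paragraph{The second model.} Now there are $Q$ slots, and user $i$ has a demand $P_i\in\{1,\dots,Q\}$:
\begin{equation}\tag{P2}
\begin{aligned}
v^{\rm P2}=\min\quad&\textstyle\sum_{q=1}^Q\|w_q\|^2\\
\text{s.t.}\quad&|h_i^Hw_q|^2\ge\beta_i^{(q)},\quad \textstyle\sum_{q=1}^Q\beta_i^{(q)}\ge P_i,\quad\beta_i^{(q)}\in\{0,1\}\quad\text{for all }i,q.
\end{aligned}
\end{equation}
Problem (P1) is equivalent to the case $Q=2$, $P_i=1$. The real and complex ratios proved in \cite{XH} for (P2) are
\begin{equation}\label{old}
\frac{27}{\pi}\Big(\sum_iP_i\sqrt{Q-P_i+1}\Big)^2\qquad\text{and}\qquad\frac{12}{\sqrt\pi}\sum_iP_i(Q-P_i+1).
\end{equation}

For one slot, Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ} showed that the worst ratio has order $M^2$ in the real case and $M$ in the complex case. Models with one cardinality constraint are treated in \cite{XHL}. Smaller exponents arise when an SDP solution is rounded to a matrix of rank greater than one; see So, Ye and Zhang \cite{SYZ} and Wu, Ma and So \cite{WMS}.

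The closest later work is by Zhou, Xu, Jiang and Luo \cite{ZXJL}, who treat $\F=\C$ with all $P_i=1$. They draw the beams independently and assign the users afterwards. Their Theorem~1(2) states the ratio $5M^{1/Q}$. Its proof takes each of the $Q$ covariance matrices to be a solution of problem \eqref{sdp} below, so in our normalization the bound reads $5QM^{1/Q}$. (Theorem~\ref{t4} shows that the factor $Q$ cannot simply be dropped.) We know of no earlier matching lower bounds or inapproximability exponents for $P_i<Q$, and of no improvement on \eqref{old} for general demands.

\paragraph{Our Contributions.} Put $d=1$ for $\F=\R$ and $d=2$ for $\F=\C$. Section~2.1 determines the worst ratio for (P1) within explicit constants. Section~2.2 gives a new rounding procedure for (P2) with arbitrary demands, in which each beam depends on the users missed so far. Section~3.1 proves lower bounds that are uniform in all the parameters. For equal demands $P_i=P$, some consequences are listed below. In the last row, $\widetilde\Theta$ hides a power of $\log M$.
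\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Case&Earlier, $\R$&Earlier, $\C$&Worst ratio\\\hline
(P1)&$O(M^2)$&$O(\sqrt M)$&$\Theta(M^{1/d})$\\
fixed $2\le P<Q$&$O(M^2)$&$O(M)$&$\Theta(M^{2/(d(Q-P+1))})$\\
$P=1$&$O(QM^2)$&$O(QM^{1/Q})$&$\Theta(\min\{Q,\log M\}M^{2/(dQ)})$\\
$\log_2M\le P\le Q/2$&$O(QP^2M^2)$&$O(QPM)$&$\Theta(1)$\\
$P=Q-1$, $3\le Q\le M$&$O(Q^2M^2)$&$O(QM)$&$\widetilde\Theta((QM)^{1/d})$\\\hline
\end{tabular}
\end{center}
Section~3.2 shows that the exponents in the first two rows are optimal among all polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$.

\paragraph{Notations.} The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants with subscripts stay fixed. We write $[m]=\{1,\dots,m\}$. A standard Gaussian vector $g\in\F^n$ has $\E gg^H=I$ and is circularly symmetric when $\F=\C$. A standard Gaussian scalar $\zeta$ satisfies $\E|\zeta|^4\le3$, $\Prob(|\zeta|\le1)\ge\frac12$, and
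\begin{equation}\label{small}
\Prob(|\zeta|^2<t)\le\sqrt{2t/\pi}\quad(\F=\R),\qquad \Prob(|\zeta|^2<t)\le t\quad(\F=\C).
\end{equation}

\section{Rounding Algorithms and Approximation Ratio Analysis}
The relaxation (SDP2) of \cite{XH} replaces each $w_qw_q^H$ in (P2) by a matrix $X^{(q)}\succeq0$, and each $\beta_i^{(q)}$ by a number $\alpha_i^{(q)}\in[0,1]$. Its value is
\begin{equation}\label{sdp}
v^{\rm SDP2}=\min\{\Tr X:\ h_i^HXh_i\ge P_i\ (i\in[M]),\ X\succeq0\}.
\end{equation}
Indeed, a feasible point of (SDP2) gives $X=\sum_qX^{(q)}$. Conversely, a feasible $X$ gives $X^{(q)}=X/Q$ and $\alpha_i^{(q)}=P_i/Q$. In the same way, the value $v^{\rm SDP1}$ of the relaxation of (P1) is \eqref{sdp} with all $P_i=1$. This symmetrization appears for $P_i=1$ in \cite{ZXJL}. In this section $X$ denotes an optimal solution of \eqref{sdp}.

\subsection{The Algorithm for (P1) and Its Approximation Ratio}
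For (P1) we use the rule of \cite{ZXJL}, shown in Table~\ref{tab1}, and give a sharper analysis that covers both fields.

\begin{table}[ht]\centering
\caption{The rounding procedure for (P1)}\label{tab1}\smallskip
\begin{tabular}{|l|}\hline
S1: Draw independent standard Gaussian vectors $g_1,g_2$, and put $\xi_q=X^{1/2}g_q$.\\
S2: Set $\beta_i=1$ if $|h_i^H\xi_1|\ge|h_i^H\xi_2|$, and $\beta_i=0$ otherwise.\\
S3: Put $T=\min_i\max_q|h_i^H\xi_q|^2$, and output $w_q=\xi_q/\sqrt T$ for $q=1,2$.\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{t1}
Let $0<\varepsilon<1$. The output of Table~\ref{tab1} is almost surely feasible, and
\[
\Prob\big(\|w_1\|^2+\|w_2\|^2\le\mu\,v^{\rm SDP1}\big)\ge1-\varepsilon,
\]
with $\mu=2+4M/(\pi\varepsilon)$ when $\F=\R$ and $\mu=2+\sqrt{6M/\varepsilon}$ when $\F=\C$.
\end{theorem}
\begin{proof}
Feasibility follows from S2 and S3. Put $A=X/\Tr X$. If the power exceeds $\mu\Tr X$, then some user $i$ satisfies
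\begin{equation}\label{fail}
\mu\max_q|h_i^H\xi_q|^2<g_1^HAg_1+g_2^HAg_2.
\end{equation}
Fix $i$, and let $u=X^{1/2}h_i/\|X^{1/2}h_i\|$ and $a=u^HAu\in[0,1]$. Write $g_q=Y_qu+g_q'$ with $g_q'\perp u$. Then $|h_i^H\xi_q|\ge|Y_q|$ and $\E\|A^{1/2}g_q'\|^2=1-a$. Put $R_q=\|A^{1/2}g_q'\|^2/(1-a)$, or $R_q=0$ if $a=1$. The variables $Y_1,Y_2,R_1,R_2$ are independent. By the triangle and Cauchy--Schwarz inequalities,
\[
g_q^HAg_q\le\big(\sqrt a\,|Y_q|+\sqrt{(1-a)R_q}\big)^2\le|Y_q|^2+R_q.
\]
So \eqref{fail} implies $\max_q|Y_q|^2<(R_1+R_2)/(\mu-2)$.

When $\F=\R$, \eqref{small} bounds the probability of this event by
\[
\frac2\pi\cdot\frac{\E(R_1+R_2)}{\mu-2}\le\frac4{\pi(\mu-2)}=\frac\varepsilon M.
\]
When $\F=\C$, each $R_q$ is zero or a convex combination of exponential variables of mean one, so $\E R_q^2\le2$. The probability is then at most $\E(R_1+R_2)^2/(\mu-2)^2\le6/(\mu-2)^2=\varepsilon/M$. Summing over $i$ finishes the proof.
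\end{proof}

\begin{theorem}\label{t2}
Let $\rho_1$ be the supremum of $v^{\rm P1}/v^{\rm SDP1}$ over all instances with $M$ users. Then
\[
\frac M{24}\le\rho_1\le\frac{4M}\pi+2\quad(\F=\R),\qquad
\frac{\sqrt M}{12}\le\rho_1\le\sqrt{6M}+2\quad(\F=\C).
\]
The lower bounds hold already for $N=3$.
\end{theorem}
\begin{proof}
For the upper bounds, let $\varepsilon\to1$ in Theorem~\ref{t1}.

For the lower bounds, represent lines in $\F^3$ by unit vectors and use the metric $(1-|x^Hy|^2)^{1/2}$. Under the invariant probability measure, a ball of radius $r\le1$ has measure $1-\sqrt{1-r^2}\ge r^2/2$ in the real case and $r^4$ in the complex case. Put $\delta^2=8/M$ or $\delta^2=4/\sqrt M$, respectively. A maximal set of lines with pairwise distances greater than $\delta$ has at most $M$ members, because the balls of radius $\delta/2$ around them are disjoint. Take their unit representatives as the $h_i$, with repetitions if needed. The matrix $I$ is feasible in \eqref{sdp}, so $v^{\rm SDP1}\le3$.

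Given feasible $w_1,w_2$, choose a unit vector $x$ orthogonal to both. By maximality, some $h_i$ is within distance $\delta$ of $x$, so $|h_i^Hw_q|\le\delta\|w_q\|$ for $q=1,2$. One of the slots serves user $i$. Hence $v^{\rm P1}\ge\delta^{-2}$.
\end{proof}

\subsection{The Algorithm for (P2) and Its Approximation Ratio}
Number the users so that $P_1\ge\dots\ge P_M$, and define
\begin{equation}\label{D}
k_i=Q-P_i+1,\qquad L_i=\min\{i,\,Q/k_i\},\qquad D_i=\big(iL_i^{k_i-1}\big)^{1/k_i},\qquad D=\max_iD_i.
\end{equation}
A solution is feasible exactly when each user $i$ is missed fewer than $k_i$ times. Note that $1\le D_i\le i$.

Users with small demands need only some of the slots. With $\ell=\lceil\log_2M\rceil$, put
\begin{equation}\label{G}
Q_i=\min\{Q,\,2P_i+\ell\},\qquad a_q=\max\{1/P_i:Q_i\ge q\},\qquad\Gamma=\sum_{q=1}^Qa_q,
\end{equation}
where an empty maximum is zero. Since $a_q\le1/P_M$ always, and $a_q\le2/(q-\ell)$ for $q>\ell$,
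\begin{equation}\label{Gbound}
\Gamma\le\min\{Q/P_M,\ \ell+2+2\ln Q\}.
\end{equation}

The algorithm serves user $i$ within the first $Q_i$ slots and keeps a count $r_i$ of that user's misses. Let $p=1/(7D)$, and let $B_m$ be binomial with parameters $m$ and $p$. Define
\[
\Phi_q(r)=\sum_{i:\,Q_i\ge q}\Prob\big(r_i+B_{Q_i-q}\ge Q_i-P_i\big).
\]
This is a pessimistic estimator in the sense of Raghavan \cite{Rag}. We use it to bound the number of users who cannot afford another miss. While there are at most $1/p$ such users, a fresh sample is likely to serve all of them.

\begin{table}[ht]\centering
\caption{The adaptive rounding procedure for (P2)}\label{tab2}\smallskip
\begin{tabular}{|l|}\hline
S0: Put $t=(p/4)^{2/d}$ and $r=0$. Perform S1--S3 for $q=1,\dots,Q$.\\
S1: Draw a fresh $\xi=X^{1/2}g$. Let $\mathcal B=\{i:Q_i\ge q,\ |h_i^H\xi|^2<tP_i\}$.\\
\qquad Put $r_i'=r_i+1$ for $i\in\mathcal B$, and $r_i'=r_i$ otherwise.\\
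S2: Return to S1 unless all three tests hold:\\
\qquad (a) $\|\xi\|^2\le4\Tr X$;\quad (b) $r_i'\le Q_i-P_i$ for all $i$;\quad (c) $\Phi_{q+1}(r')\le\Phi_q(r)$.\\
S3: Put $w_q=\sqrt{a_q/t}\,\xi$ and $r=r'$. Set $\beta_i^{(q)}=1$ exactly when $Q_i\ge q$ and $i\notin\mathcal B$.\\\hline
\end{tabular}
\end{table}

\begin{lemma}\label{l1}
$\Phi_1(0)\le1/p$.
\end{lemma}
\begin{proof}
Put $\kappa_i=Q_i-P_i+1$. User $i$ contributes at most $\min\{p,\binom{Q_i-1}{\kappa_i-1}p^{\kappa_i}\}$ to $p\Phi_1(0)$. So the users with $i\le D$ contribute at most $1/7$ in total.

If $Q_i<Q$, then $Q_i-1=2\kappa_i-\ell-3$. Such a user contributes at most $2^{Q_i-1}p^{\kappa_i}=(4p)^{\kappa_i}2^{-\ell-3}\le1/(8M)$.

Group the remaining users by the value $k$ of $k_i$, and let $j$ be the largest index in a group. Since $D_j\le D<j$, we have $L_j=Q/k$. The group contributes at most
\[
j\binom{Q-1}{k-1}p^k\le j\,\frac kQ\Big(\frac{eQp}k\Big)^k=(epD_j)^k\le(e/7)^k.
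\]
Altogether, $p\Phi_1(0)\le\frac17+\frac18+\frac e{7-e}<1$.
\end{proof}

\begin{theorem}\label{t3}
The procedure in Table~\ref{tab2} draws at most $4Q$ samples in expectation. It returns a feasible solution of (P2) with
\[
\sum_{q=1}^Q\|w_q\|^2\le4\,\Gamma\,(28D)^{2/d}\,v^{\rm SDP2}.
\]
\end{theorem}
\begin{proof}
We first show that a sample is accepted with probability at least $1/4$, whatever the history. By \eqref{small} and $h_i^HXh_i\ge P_i$, each user belongs to $\mathcal B$ with probability at most $t^{d/2}=p/4$.

Test (a) fails with probability at most $1/4$, by Markov's inequality.

Test (b) can fail only through a user with $Q_i\ge q$ and $r_i=Q_i-P_i$. Each such user contributes $1$ to $\Phi_q(r)$. The earlier tests (c) and Lemma~\ref{l1} give $\Phi_q(r)\le1/p$. So (b) fails with probability at most $1/4$.

For test (c), put $\omega_i=\Prob(r_i+B_{Q_i-q-1}=Q_i-P_i-1)$ for each user with $Q_i>q$. Conditioning on one trial of $B_{Q_i-q}$ gives
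\[
\Phi_{q+1}(r')-\Phi_q(r)\le\sum_{i:\,Q_i>q}\omega_i\big(\mathbf 1_{\{i\in\mathcal B\}}-p\big).
\]
The mean of $\sum\omega_i\mathbf 1_{\{i\in\mathcal B\}}$ is at most $\frac p4\sum\omega_i$. So (c) also fails with probability at most $1/4$.

By test (b), $\sum_q\beta_i^{(q)}\ge P_i$. If $\beta_i^{(q)}=1$, then $|h_i^Hw_q|^2\ge a_qP_i\ge1$. Hence the output is feasible. By test (a), its power is at most $4\Gamma t^{-1}\Tr X$, and $t^{-1}=(28D)^{2/d}$.
\end{proof}

Since $\Gamma\le Q$, $D\le M$ and $P_ik_i\ge Q$, this ratio never exceeds an absolute constant times \eqref{old}. If all $P_i=P$ and $k=Q-P+1$, then
\begin{equation}\label{equal}
\Gamma=\frac{\min\{Q,\,2P+\ell\}}P,\qquad D=D_M=\min\big\{M,\ (Q/k)^{1-1/k}M^{1/k}\big\}.
\end{equation}
A union bound for independent beams would give $(Q/k)M^{1/k}$ in place of $D$. For $P=Q-1$ and $Q\le M$, that is of order $Q\sqrt M$, whereas $D$ is of order $\sqrt{QM}$.

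\section{Optimality of the Approximation Ratios}
\subsection{Lower Bounds for the Relaxation of (P2)}
Fix $M$, $Q$ and the demands. Let $\rho$ be the supremum of $v^{\rm P2}/v^{\rm SDP2}$ over all dimensions and all channels. Clearly $\rho\ge1$.

We use Royen's Gaussian correlation inequality \cite{Roy}: if $g$ is a centered real Gaussian vector and $K_1,K_2$ are closed convex sets symmetric about the origin, then
\[
\Prob(g\in K_1\cap K_2)\ge\Prob(g\in K_1)\Prob(g\in K_2).
\]
It applies to $\C^n$ viewed as $\R^{2n}$. Our random instances are $\varepsilon$-nets in the sense of Haussler and Welzl \cite{HW}.

\begin{lemma}\label{l2}
There are constants $c_1>0$ and $C_1>1$ such that every $\F^n$ contains a set $V$ with the following properties. It has at most $C_1^n$ elements, each with $c_1\sqrt n\le\|v\|\le3\sqrt n$. For every $y$ with $\|y\|^2\le n$ and every finite family $(b_q)$ in $\F^n$ with $\sum_q\|b_q\|^2\le n$, some $v\in V$ satisfies $|b_q^H(v-y)|<1$ for all $q$.
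\end{lemma}
\begin{proof}
For all $s\ge0$ we have $\Prob(s|\zeta|\le\frac12)\ge e^{-Cs^2}$. This follows from Markov's inequality for $s\le\frac14$, and from a lower bound on the density for $s>\frac14$. Fix $y$ and $(b_q)$. By the correlation inequality, the set
\[
K=\{z:\|z\|\le2\sqrt n,\ |b_q^Hz|\le\tfrac12\text{ for all }q\}
\]
has Gaussian measure at least $\frac34e^{-Cn}$. Since $K$ is symmetric, the measure of $y+K$ is at least $e^{-d\|y\|^2/2}\ge e^{-n}$ times that of $K$. Also $\Prob(\|g\|\le c_1\sqrt n)\le(\sqrt e\,c_1)^{dn}$. So for small $c_1$, the vector $g$ lies in $y+K$ and satisfies $c_1\sqrt n\le\|g\|\le3\sqrt n$ with probability at least $e^{-Cn}$.

We now reduce to finitely many choices of $y$ and $(b_q)$. Since $\|v-y\|\le4\sqrt n$, vectors with $\|b_q\|<1/(4\sqrt n)$ can be discarded. At most $16n^2$ remain. Round all real coordinates of $y$ and of the $b_q$ toward zero to multiples of $1/(20n)$. No norm increases, and each $b_q^H(v-y)$ changes by at most $5\sqrt n\cdot\sqrt{2n}/(20n)<\frac12$. There are at most $\exp(Cn^3\ln(2n))$ rounded configurations.

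Draw $C_1^n$ independent Gaussian vectors, where $C_1$ is a large integer, and keep those with norm in the required range. By a union bound, with positive probability they meet the set $y+K$ of every rounded configuration. Take them as $V$.
\end{proof}

\begin{lemma}\label{l3}
There is a constant $C_2>1$ with the following property. If $k\ge1$ and $m\ge C_2^k$, there are at most $m$ channels in $\F^{k+1}$, each of norm at least $\frac12$, such that any $k$ beams that together serve them all have total power at least $ck^2m^{2/(dk)}$.
\end{lemma}
\begin{proof}
Put $n=k+1$ and let $0<\delta\le\frac16$. The unit vectors in $\F^n$ with real first coordinate form a real sphere of dimension $dk$, and every line meets this sphere. Let $U$ be a $\delta$-net of the sphere with $|U|\le(C/\delta)^{dk}$. With $V$ from Lemma~\ref{l2}, take the channels
\[
h=u+\delta v/\sqrt n,\qquad u\in U,\ v\in V.
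\]
Their norms are at least $1-3\delta\ge\frac12$, and their number is at most $(C_3/\delta)^{dk}$. Choose $\delta=C_3m^{-1/(dk)}$, which is at most $\frac16$ if $C_2$ is large.

Suppose that $\sum_{q\le k}\|w_q\|^2\le n^2/\delta^2$. Choose $x$ on the sphere orthogonal to all the $w_q$, and $u\in U$ with $\|x-u\|\le\delta$. Apply Lemma~\ref{l2} with $y=\sqrt n(x-u)/\delta$ and $b_q=\delta w_q/\sqrt n$. The resulting channel satisfies $|w_q^Hh|=|w_q^H(h-x)|=|b_q^H(v-y)|<1$ for all $q$, so it is not served. Hence the power must exceed $n^2/\delta^2$.
\end{proof}

The case $k=1$ also shows that the rounding for (P1) in \cite{XH} cannot attain Theorem~\ref{t1}. At the optimal point with all $\alpha_i=\frac12$, it puts every user in the first slot, and so loses a factor $cM^{2/d}$ on this instance.

The next lemma captures the dependence on $Q/k$. It bounds from below the measure of the points that lie in $k$ slabs of a family, with no assumption on the angles between the slabs.

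\begin{lemma}\label{l4}
Let $u_1,\dots,u_m\in\F^n$ be unit vectors. Let $1\le k\le m$, $\lambda=m/k$, and let $\tau>0$ satisfy $\lambda\tau^d\le1$. For $S\subseteq[m]$, let $\phi(S)$ be the probability that $|u_q^Hg|\le\tau$ for at least $k$ indices $q\in S$. Then some nonempty $S$ satisfies
\[
\phi(S)\ge\eta|S|,\qquad\eta=\frac{(c_2\lambda\tau^d)^k}{\lambda(1+\log_2\lambda)^2},
\]
where $c_2>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Write $Z(x,\sigma)=|\{q:|u_q^Hx|\le\sigma\}|$. Let $C_0\ge1$ be a constant to be fixed in Step~2. For $j\ge0$, put $\sigma_j=2^{j/d}\tau/C_0$ and $n_j=2^jk$.

\emph{Step 1: finding a scale.} We show that for some integer $0\le j\le\log_2\lambda$,
\begin{equation}\label{scale}
\Prob\big(Z(g,4\sigma_j)\ge\max\{k,n_j/2\}\big)\ge A:=\frac{(c\lambda\sigma_0^d)^k}{1+\log_2\lambda}.
\end{equation}
We use a stopping-time argument of the kind familiar from covering lemmas. Fix $T\subseteq[m]$ with $|T|=k$. Write $g=x+z$, where $z$ is the projection of $g$ onto the span of $\{u_q:q\in T\}$. Then $x$ and $z$ are independent, and $Z(x,\sigma_0)\ge k$. Let $J_T$ be the largest $j$ with $Z(x,\sigma_j)\ge n_j$. It depends only on $x$, and it satisfies $2^{J_T}\le\lambda$ and $\sigma_{J_T}\le1$.

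Fix $x$ with $J_T=j$. For $s\ge1$, let $j'>j$ be the least index with $\sigma_{j'}>s\sigma_j$. Maximality of $j$ gives
\begin{equation}\label{growth}
Z(x,s\sigma_j)<n_{j'}\le2s^dn_j\le2s^2n_j.
\end{equation}
Let $\mathcal K$ be the event that $|u_q^Hz|\le1$ for all $q\in T$. The correlation inequality gives $\Prob(\mathcal K)\ge2^{-k}$. It also gives, for every $q\in[m]$ and $s>0$,
\[
\Prob(|u_q^Hz|>s\mid\mathcal K)\le\Prob(|u_q^Hz|>s)\le\min\{s^{-2},3s^{-4}\}.
\]
Put $y=x+\sigma_jz$ and condition on $\mathcal K$. An index counted by $Z(x,\sigma_j)$ fails to be counted by $Z(y,4\sigma_j)$ with probability at most $1/9$. So $Z(y,4\sigma_j)<n_j/2$ has probability at most $2/9$.

In the other direction, let $l\ge3$. An index with $2^l\sigma_j<|u_q^Hx|\le2^{l+1}\sigma_j$ is counted by $Z(y,4\sigma_j)$ only if $|u_q^Hz|>2^{l-1}$. By \eqref{growth},
\[
\E[Z(y,4\sigma_j)\mid\mathcal K]\le128n_j+\sum_{l\ge3}2\cdot4^{l+1}n_j\cdot3\cdot2^{-4(l-1)}=136n_j.
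\]
So $Z(y,4\sigma_j)>544n_j$ has probability at most $1/4$. Therefore, with conditional probability at least $\frac12$, the point $y$ lies in
\[
\Omega_{j,T}=\big\{y:\ n_j/2\le Z(y,4\sigma_j)\le544n_j,\ \ |u_q^Hy|\le4\sigma_j\text{ for all }q\in T\big\}.
\]

Now fix $j\le\log_2\lambda$ and let $x$ be random again. The vector $x+\sigma_jz$ is obtained from $g$ by shrinking at most $dk$ real coordinates by the factor $\sigma_j\le1$. Its density is therefore at most $\sigma_j^{-dk}$ times that of $g$. Hence
\[
\Prob(g\in\Omega_{j,T})\ge(2^j\sigma_0^d)^k\,2^{-k-1}\,\Prob(J_T=j).
\]
A point belongs to $\Omega_{j,T}$ for at most $\binom{544n_j}k\le(544e\,2^j)^k$ sets $T$. Summing over $T$ and $j$, we get
\[
\sum_{0\le j\le\log_2\lambda}\Prob\Big(g\in\bigcup_T\Omega_{j,T}\Big)\ge\frac12\Big(\frac{\sigma_0^d}{1088e}\Big)^k\binom mk\ge(c\lambda\sigma_0^d)^k.
\]
This proves \eqref{scale}.

\emph{Step 2: returning to width $\tau$.} We claim that $\E(Z(g,\tau)-k+1)_+\ge A$. If $4\sigma_j\le\tau$, this follows from \eqref{scale}. Otherwise let $\tilde g=(1-\sigma_j^2)^{1/2}g+\sigma_jg'$, where $g'$ is an independent copy of $g$. Then $\tilde g$ is standard Gaussian.

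Condition on $g$, and suppose that $|u_q^Hg|\le4\sigma_j$. The event $|u_q^H\tilde g|\le\tau$ says that $u_q^Hg'$ lies in a ball of radius $\tau/\sigma_j<4$ whose center has modulus at most $4$. Its probability is at least $c_0(\tau/\sigma_j)^d=c_0C_0^d2^{-j}$, with $c_0$ absolute. Fix $C_0=\max\{1,2/c_0\}$. On the event in \eqref{scale} we then have $\E[Z(\tilde g,\tau)\mid g]\ge k$. Jensen's inequality gives the claim.

\emph{Step 3: choosing $S$.} Step 2 says that $\sum_{b=k}^m\Prob(Z(g,\tau)\ge b)\ge A$. Since $\sum_{b=k}^m1/b\le1+\log_2\lambda$, some $b\ge k$ satisfies
\[
b\,\Prob(Z(g,\tau)\ge b)\ge A/(1+\log_2\lambda).
\]
Put each index into $S$ independently with probability $k/b$. Any $b$ indices contain $k$ disjoint groups of size at least $b/(2k)$, and $S$ meets each group with probability at least $1-e^{-1/2}>\frac13$. Hence $\E\phi(S)\ge3^{-k}\Prob(Z(g,\tau)\ge b)$, while $\E|S|=k^2\lambda/b$. Some nonempty $S$ therefore has
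\[
\frac{\phi(S)}{|S|}\ge\frac{3^{-k}A}{k^2\lambda(1+\log_2\lambda)}.
\]
As $k^2\le4^k$, this is at least $\eta$ for a suitable $c_2$.
\end{proof}

\begin{theorem}\label{t4}
Let $\Lambda_i=\min\{L_i^{k_i-1},\ i/L_i,\ \ln^4(3i)\}^{1/k_i}$. There is an absolute constant $c>0$ such that, for all $M$, $Q$ and demands,
\begin{equation}\label{general}
c\max_i(D_i/\Lambda_i)^{2/d}\le\rho\le4\Gamma(28D)^{2/d}.
\end{equation}
If all demands are equal, then
\begin{equation}\label{uniform}
c\,\Gamma(D/\Lambda_M)^{2/d}\le\rho\le4\Gamma(28D)^{2/d}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{t3}. Fix $i$, and write $k=k_i$, $L=L_i$ and $\ell_0=\ln(3i)$. Then
\[
D_i/\Lambda_i=\max\{i^{1/k},\ L,\ D_i\ell_0^{-4/k}\},
\]
and we give one instance for each term. We specify channels only for users among the first $i$, and give all other users copies of $h_1$. Each specified user can be missed at most $k-1$ times. If the channels lie in $\F^n$ and have squared norms at least $\theta$, then $P_1I/\theta$ is feasible in \eqref{sdp}, so
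\begin{equation}\label{identity}
v^{\rm SDP2}\le P_1n/\theta.
\end{equation}

\emph{The first term.} If $i<C_2^k$, then $i^{1/k}<C_2$ and $\rho\ge1$ suffices. Otherwise use Lemma~\ref{l3} with $m=i$. Every $k$ slots together serve all the specified users. Averaging over the $k$-subsets of $[Q]$ gives $v^{\rm P2}\ge cQk\,i^{2/(dk)}$. With \eqref{identity}, we obtain
\begin{equation}\label{first}
\rho\ge c\,(Q/P_1)\,i^{2/(dk)}\qquad\text{if }i\ge C_2^k.
\end{equation}

\emph{The second term.} Put $m=\lfloor L/2\rfloor$. We may assume that $m\ge C_2$, since otherwise $L$ is bounded. Use the one-beam case of Lemma~\ref{l3}, which gives at most $m$ channels in $\F^2$. These users are missed at most $m(k-1)\le Q/2$ times in total. So at least $Q/2$ slots serve all of them, and $v^{\rm P2}\ge cQm^{2/d}$. By \eqref{identity}, $\rho\ge cL^{2/d}$.

\emph{The third term.} If $L<2$, then $D_i\le2i^{1/k}$. If $L=i$, then $D_i=L$. So we may assume that $2\le L=Q/k<i$. Put $m=\lceil Q/2\rceil\ge k$ and $\lambda=m/k\in[L/2,L]$. Define $\tau$ by
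\[
\tau^{-d}=c_3D_i\ell_0^{-4/k},
\]
where $c_3\le1$ is a small constant. It suffices to show that $\rho\ge c\tau^{-2}$. If $\tau^{-d}<L$, the second instance does this. Otherwise $\lambda\tau^d\le1$ and $1\le1/\tau\le i$.

Draw $h_1,\dots,h_i$ as independent standard Gaussian vectors in dimension $n=\lceil C\ell_0\rceil$. For large $C$, all their squared norms lie in $[n/2,2n]$ with probability greater than $\frac12$. Let $U$ be a $(\tau/\sqrt{2n})$-net of the unit sphere with $|U|\le(3\sqrt{2n}/\tau)^{dn}$. Then $\ln(3|U|)\le C\ell_0^2$, with $C$ independent of $c_3$. For $\eta$ as in Lemma~\ref{l4} and small $c_3$,
\[
i\eta\ge\frac{(c_2/2)^kD_i^k\tau^{dk}}{4\ell_0^2}=\Big(\frac{c_2}{2c_3}\Big)^k\frac{\ell_0^2}4\ge\ln(3|U|).
\]

Say that $h$ \emph{hits} a tuple in $U^s$ if $|u^Hh|\le\tau$ for at least $k$ of its entries $u$. Call the tuple \emph{heavy} if a Gaussian vector hits it with probability at least $s\eta$. The probability that some heavy tuple is hit by none of $h_1,\dots,h_i$ is at most
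\[
\sum_{s\ge1}|U|^se^{-is\eta}\le\sum_{s\ge1}3^{-s}=\tfrac12.
\]
Fix channels that satisfy the norm bounds and hit every heavy tuple.

Suppose that $m$ beams have norm less than $1/(2\tau)$. Approximate their directions by points of $U$, choosing any direction for a zero beam. By Lemma~\ref{l4}, these points contain a heavy subtuple, and some channel $h$ hits it. Then $|w_q^Hh|\le2\tau\|w_q\|<1$ in $k$ slots, which is infeasible. So in every feasible solution at least $Q/2$ beams have norm at least $1/(2\tau)$. Thus $v^{\rm P2}\ge Q/(8\tau^2)$, while $v^{\rm SDP2}\le2Q$ by \eqref{identity}. This proves \eqref{general}.

\emph{Equal demands.} Let all $P_i=P$ and $k=Q-P+1$. If $P>Q/2$, then $\Gamma<2$ and \eqref{general} gives \eqref{uniform}. If $P\le Q/2$, then $L_M<2$ and $D\le2M^{1/k}$. When $M\ge C_2^k$, the claim follows from \eqref{first}, because $\Gamma\le Q/P$ and $\Lambda_M\ge1$.

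In the remaining case $D\le2C_2$ and $\Gamma\le3+(\log_2M)/P$. It is then enough to show that $\rho\ge c(\log M)/P$ for $M\ge C_1$. Take as channels the set $V$ of Lemma~\ref{l2}, with $n=\lfloor\log_{C_1}M\rfloor$. That lemma with $y=0$ gives $v^{\rm P2}\ge n$, and \eqref{identity} gives $v^{\rm SDP2}\le P/c_1^2$.
\end{proof}

For equal demands, $\Lambda_M$ is bounded by an absolute constant in each of the cases
\[
P\le0.99Q,\qquad k\ge\ln\ln(3M),\qquad Q\ge kM,\qquad k=1.
\]
In these cases $\rho=\Theta(\Gamma D^{2/d})$, with $\Gamma$ and $D$ as in \eqref{equal}. In every case, the two sides of \eqref{uniform} differ by a factor of at most $C\ln^{4/d}(3M)$. For arbitrary demands, \eqref{Gbound} shows that at most a further factor $C\log(MQ)$ is lost. For fixed $Q$ and arbitrary demands we have $\Gamma,L_i,\Lambda_i\le Q$, and so
\[
\rho=\Theta\Big(\max_i\ i^{\,2/(d(Q-P_i+1))}\Big).
\]

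\subsection{Hardness of Approximation for (P1) and (P2)}
Theorems~\ref{t2} and~\ref{t4} concern one relaxation. The next theorem applies to every algorithm.

\begin{theorem}\label{t5}
Fix $1\le P<Q$, put $k=Q-P+1$, and let $0<\varepsilon<2/(dk)$. For rational data and demands $P_i=P$, it is NP-hard to approximate $v^{\rm P2}$ within a factor $M^{2/(dk)-\varepsilon}$. In particular, (P1) is NP-hard to approximate within $M^{1-\varepsilon}$ when $\F=\R$ and within $M^{1/2-\varepsilon}$ when $\F=\C$.
\end{theorem}
\begin{proof}
Take a 3-SAT formula on $n$ variables, with truth values $\pm1$. Put $s=k+3\cdot2^k$ and $B=2^s$. A \emph{window} is a set $S\subseteq[n]$ with $|S|\le s$. Call $x\in\{\pm1\}^S$ \emph{admissible} if it satisfies every clause whose variables all lie in $S$. We may assume that every window has an admissible assignment, since otherwise the formula is recognized as unsatisfiable in polynomial time.

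Let $R\ge4k$ be an integer. Let $\mathbb G=R^{-1}\mathbb Z$ in the real case and $\mathbb G=R^{-1}\mathbb Z[\sqrt{-1}]$ in the complex case. The channels are all vectors $h\in\F^n$ for which there are a window $S$ and a set $J\subseteq S$ with $|J|\le k$ such that:
\begin{enumerate}
\item[(i)] $h_j=0$ for $j\notin S$, and $h_j\in\{0,1,\dots,B\}$ for $j\in S\setminus J$;
\item[(ii)] $h_j\in\mathbb G$ and $|h_j|\le sB+1$ for $j\in J$;
\item[(iii)] $|\sum_{j\in S}h_jx_j|\ge\frac14$ for every admissible $x$ on $S$.
\end{enumerate}
In this proof $h_j$ denotes a coordinate of $h$. The channels are nonzero by (iii). Their number satisfies $M\le C(k)\,n^sR^{dk}$, and they can be listed in time polynomial in $R$ and the size of the formula.

\emph{The satisfiable case.} If $x$ satisfies the formula, the beam $4x$ serves every user by (iii). Using it in $P$ slots gives $v^{\rm P2}\le16Pn$.

\emph{The unsatisfiable case.} Let $w_1,\dots,w_Q$ be feasible, and let $W$ be the matrix with rows $w_1^H,\dots,w_k^H$. Among the bases of its column space formed by columns, choose one of maximum volume, with index set $J$. Then $|J|\le k$. By Cramer's rule, column $j$ of $W$ equals $\sum_{l\in J}c_{jl}We_l$ with $|c_{jl}|\le1$. Thus
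\[
f_j=e_j-\sum_{l\in J}c_{jl}e_l\in\ker W\qquad(j\notin J).
\]
Extend each $\sigma\in\{\pm1\}^J$ to a full assignment $x^\sigma$ by letting $x_j^\sigma$ be the sign of $\operatorname{Re}\sum_lc_{jl}\sigma_l$, with the sign of zero taken as $1$. Each $x^\sigma$ violates some clause. Choose one such clause for each $\sigma$, and let $S$ consist of $J$ and the variables of these clauses. Then $S$ is a window.

Let $x$ be admissible on $S$, extended by zeros, and let $\sigma=x|_J$. Since $x$ satisfies the clause chosen for $\sigma$, it differs from $x^\sigma$ at some $j\in S\setminus J$. For this $j$,
\[
|x^Tf_j|=\Big|x_j-\sum_lc_{jl}\sigma_l\Big|\ge1.
\]
Put $f=\sum_{j\in S\setminus J}\nu_jf_j$, with the $\nu_j$ independent and uniform on $\{0,\dots,B\}$. For the index $j$ just found, once the other coefficients are fixed, at most one value of $\nu_j$ gives $|x^Tf|<\frac12$. So this event has probability at most $1/(B+1)$. There are at most $B$ admissible assignments. Hence some choice of $f$ has $|x^Tf|\ge\frac12$ for all of them.

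Round the coordinates of $f$ in $J$ to nearest points of $\mathbb G$, and call the result $h$. Conditions (i) and (ii) hold, and $|x^Th|\ge\frac12-k/R\ge\frac14$ gives (iii). So $h$ is a channel, and one of the first $k$ slots, say $q$, serves it. Since $Wf=0$,
\[
1\le|w_q^H(h-f)|\le\|w_q\|\sqrt k/R.
\]
Therefore $v^{\rm P2}\ge R^2/k$.

The two cases differ by a factor of at least $R^2/(16kPn)$, while
\[
M^{2/(dk)-\varepsilon}\le\big(C(k)n^s\big)^{2/(dk)}R^{2-\varepsilon dk}.
\]
Take $R=n^b$ for a large constant integer $b=b(k,\varepsilon)$. For large $n$, the gap then exceeds $M^{2/(dk)-\varepsilon}$.
\end{proof}

\section{Conclusion and Discussion}
For both models, the accuracy of SDP relaxation depends on how many slots a user can afford to miss. With fixed $Q$ and a common demand $P<Q$, the worst ratio has order $M^{2/(d(Q-P+1))}$. Randomized rounding attains this order, and a smaller exponent is NP-hard to achieve. When $Q$ grows, Theorem~\ref{t4} gives the ratio up to polylogarithmic factors for all demands, and up to absolute constants in the cases listed after it.

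Two logarithmic losses remain. We do not know whether the factor $\Lambda_M$ in \eqref{uniform} can be removed when $Q-P$ is positive but small compared with both $Q$ and $\log\log M$. For unequal demands, we have not determined how much of the factor $\Gamma$ is needed. The leading constants in Theorem~\ref{t2} are also open.

\end{document}
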